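# AVERAGE COVERAGE OF BAYESIAN SPLINE INTERVALS FOR FUNCTIONS WITH FEW INFLECTION POINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the shape of a regression function, with no assumption on the rate of its bias, can guarantee the average coverage probability (ACP) of Wahba's intervals. The setting is a natural cubic smoothing spline with equally spaced observations, i.i.d. errors with four moments, and a smoothing parameter chosen by marginal likelihood. Consider the functions that satisfy a fixed bound, consist of at most q convex or concave pieces, and stay a fixed distance from the straight lines. Uniformly over this class, the nominal 95% intervals have asymptotic ACP at least 93.5%. The intervals are not enlarged and make no use of the shape.

The reason is that, after a vanishing fraction of the points is removed, the mean squared bias is asymptotically at most κ = .441… times the variance. The constant κ is sharp. It is attained by polygons inscribed in a parabola, for which the asymptotic ACP is below 94.6%. Generalized cross validation has no such guarantee: if the errors have a density, its ACP tends to zero along a subsequence for a Baire generic convex function.

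Subject Classification: Primary 62G15, Secondary 62G08, 41A44

Key Words and Phrases: Average coverage, smoothing spline, marginal likelihood, piecewise convexity, linear programming bound.

## SECTION 1

Suppose that

$$Y_k=f(t_k)+e_k,\qquad t_k=k/n,\quad k=1,\dots,n,$$

where the errors are independent and identically distributed with mean zero and variance $\sigma^2$. Wahba (1983) attached pointwise intervals to the cubic smoothing spline by reading it as a posterior mean. Their coverage probability for a fixed $f$, averaged over the $t_k$, is called the ACP. Nychka (1988) traced its accuracy to two facts: the average posterior variance is comparable to the mean squared error, and the squared bias is a small part of that error. His theorem for the cross validated periodic spline assumes that the mean squared bias is asymptotic to a multiple of $\lambda^2$. The ratio of squared bias to variance then tends to 1/8.

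Such an assumption describes $f$ at scales that the data cannot resolve. The beta mixtures in the simulations of Wahba and Nychka also have a plainer property: they change between convex and concave only a few times. Does this property alone keep the bias small, and if so, what is the largest possible ratio of squared bias to variance?

The answer depends on how the smoothing parameter is chosen. Let $\mathcal F(q,M)$ be the class of functions with $|f|\le M$ for which $[0,1]$ can be partitioned into at most $q$ intervals, on each of which $f$ is convex or concave. Corners are allowed anywhere, and so are jumps between pieces. Choose the smoothing parameter by marginal likelihood (GML, also called REML), and assume that the errors have four moments. Suppose that the degrees of freedom of the fit are large compared with $q$ and small compared with $n$. We show that, away from the ends of the pieces, the ratio is asymptotically at most

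$$\kappa=\frac{1+2\eta}{3-2\eta}=.441\ldots,\qquad \eta=\max_{a>0}\frac{-a\sinh a\,\sin a}{(\cosh a-\cos a)(\sinh a+\sin a)},\tag{1.1}$$

and that no smaller constant will do. Now let $\mathcal F_\delta(q,M)$ consist of the members of $\mathcal F(q,M)$ at $L^2$ distance at least $\delta>0$ from the straight lines. For nominal 95% intervals we obtain

$$.935<\liminf_{n\to\infty}\ \inf_{f\in\mathcal F_\delta(q,M)}\mathrm{ACP}<.946.\tag{1.2}$$

The lower bound holds for all fixed $q,M,\delta$, and the upper bound when $M\ge 1/2$ and $\delta\le.03$. With generalized cross validation (GCV) in place of GML, the ACP can fall to zero along a subsequence for a single convex function.

The closest earlier result is Corollary 4 of Sniekers and van der Vaart (2015). It gives coverage of a prescribed fraction of the design points when $f$ satisfies a polished tail condition and the intervals are enlarged by a sufficiently large constant. That condition, on the decay of the coefficients of $f$, is due to Szabó, van der Vaart and van Zanten (2015), who also show that empirical Bayes credible sets can fail for unrestricted $f$. Serra and Krivobokova (2017) study credible balls for splines in the same spirit. In (1.2) there is neither a tail condition nor an enlargement. Also, the polished tail result covers likelihood based and risk based smoothing alike, whereas here the two separate. The tendency of GML to undersmooth smooth functions is known from Wahba (1985), and Krivobokova, Kneib and Claeskens (2010) use likelihood based smoothing to obtain frequentist bands.

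Other guarantees concern specially constructed procedures. Cai, Low and Ma (2014) obtain average coverage over a range of Lipschitz classes. Dümbgen (2003) and Cai, Low and Xia (2013) use knowledge of the shape. Piecewise convexity was advocated as a model for spline estimation by Riedel (1995). Our last step, from a second moment of the bias to average coverage, follows Armstrong, Kolesár and Plagborg-Møller (2022). The new ingredient is the bound on that second moment.

Section 2 reduces the problem to an inequality for functions satisfying $u+u''''\ge0$. Section 3 proves this inequality with its sharp constant, and Section 4 transfers it to natural splines. The coverage theorem is in Section 5. Section 6 treats the extremal polygons and GCV. Technical lemmas are in Appendix A and numerical evaluations are in Appendix B.

## SECTION 2

Write $\|g\|_n^2=n^{-1}\sum g(t_k)^2$ and $J(g)=\int_0^1(g'')^2$. A function and its vector of values at the $t_k$ are denoted by the same letter. The spline $f_\lambda$ minimizes $\|Y-g\|_n^2+\lambda J(g)$ over $W_2^2[0,1]$. Its fitted values are $AY$, where $A=A(\lambda)=(I+\lambda\Omega)^{-1}$. The matrix $\Omega$ is positive semidefinite, and its null space consists of the straight lines. Set

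$$h=\lambda^{1/4},\qquad d=\operatorname{tr}A,\qquad B=A(I-A),\qquad b=(I-A)f,\qquad \tau^2=\frac{\sigma^2}{n}\operatorname{tr}A^2 .$$

Thus $h$ is the bandwidth, $-b$ is the bias and $\tau^2$ is the average variance. Let $g_\lambda$ be the spline fitted to the error-free values of $f$. Then $f'Bf=n\lambda J(g_\lambda)$. A dot denotes differentiation in $\log\lambda$, so that $\dot A=-B$. The letters $C$ and $c$ denote positive constants that may change from line to line.

Wahba's intervals are

$$f_\lambda(t_k)\pm z\,\hat\sigma\sqrt{A_{kk}},\qquad \hat\sigma^2=\frac{\|(I-A)Y\|^2}{n-d},\tag{2.1}$$

where $z$ is a normal percentile. Let $\Pi_n(\lambda)$ be the fraction of these closed intervals that contain $f(t_k)$. The ACP is the expectation of $\Pi_n$ at the selected $\lambda$.

The GML criterion (Wahba, 1985) and the GCV criterion are

$$\mathcal M(\lambda)=\frac{Y'(I-A)Y}{[\det^+(I-A)]^{1/(n-2)}},\qquad V(\lambda)=\frac{n^{-1}\|(I-A)Y\|^2}{(1-d/n)^2},$$

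where $\det^+$ is the product of the nonzero eigenvalues. Let $\hat\lambda$ and $\tilde\lambda$ be measurable minimizers of $\mathcal M$ and $V$ over $[n^{-3},\infty]$. The derivative of $\mathcal M$ has the sign of

$$Y'BY-(d-2)\,\frac{Y'(I-A)Y}{n-2}.\tag{2.2}$$

Where (2.2) vanishes, $\hat\sigma^2=Y'(I-A)Y/(n-2)$.

The plan of the proof can be read from (2.2). The expectation of $Y'BY$ is $f'Bf+\sigma^2(d-\operatorname{tr}A^2)$, so at a stationary point one expects

$$\lambda J(g_\lambda)\approx\tau^2 .$$

Measure distance in units of $h$. In the continuous limit the spline solves $g+g''''=f$. If $u=g''$, then $f-g=u''$, and convexity of $f$ means that $u+u''''\ge0$. The likelihood thus matches the variance to $\int u^2$, while the squared bias is $\int(u'')^2$. We need to bound the second integral by the first.

## SECTION 3

Let $K$ be the kernel of Silverman (1984), with Fourier transform $(1+\omega^4)^{-1}$:

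$$K(x)=\frac{1}{2\sqrt2}K_0\Big(\frac{x}{\sqrt2}\Big),\qquad K_0(t)=e^{-|t|}(\cos t+\sin|t|).$$

**Theorem 3.1**

If $\mu$ is a finite positive measure on $\mathbb R$ and $u=K*\mu$, then

$$\int(u'')^2\le\kappa\int u^2,\tag{3.1}$$

with $\kappa$ given by (1.1). The constant is sharp. It is approached by long rows of equal point masses with spacing $\sqrt2\,a$, where $a=4.090\ldots$ is a maximizer in (1.1).

A single point mass gives the ratio 1/3. Because $K$ oscillates, a lattice gives more, and we must show that no other measure does better than the best lattice. We use the linear programming method for energy minimization (Cohn and Kumar, 2007). Edwin (2024) applies this method to general measures on the line, for a different class of potentials.

For a function $H$ that decays exponentially together with its derivative, define the interpolant

$$\mathcal PH(x)=\frac{\sin^2\pi x}{\pi^2}\sum_{j\in\mathbb Z}\left[\frac{H(j)}{(x-j)^2}+\frac{H'(j)}{x-j}\right],$$

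where $H'(0)=0$ if $H$ is even. For real $\zeta$ the interpolant of $e^{-\zeta|x|}$ is the extremal majorant of Graham and Vaaler (1981); see also Carneiro and Vaaler (2010). Formulas of the following type come from that theory. We need one for complex $\zeta$.

**Lemma 3.1**

Let $H_\zeta(x)=e^{-\zeta|x|}$, with $\operatorname{Re}\zeta>0$ and $|\operatorname{Im}\zeta|<2\pi$. For $x>0$,

$$H_\zeta(x)-\mathcal PH_\zeta(x)=\frac{\sin^2\pi x}{\pi^2}\int_0^\infty e^{-xs}\,\frac{\zeta\sinh s-s\sinh\zeta}{\cosh\zeta-\cosh s}\,ds .$$

**Proof**

Put $\mathcal B(v)=v/(e^v-1)$. The fraction in the integrand equals $\mathcal B(s-\zeta)-\mathcal B(s+\zeta)-\zeta$. This is analytic in $\zeta$ and bounded in $s$, locally uniformly in $\zeta$. It therefore suffices to take $\zeta>0$ and $x$ not an integer.

For $v>0$ we have $\mathcal B(v)=\sum_{j\ge1}ve^{-jv}$ and $\mathcal B(-v)=\sum_{j\ge0}ve^{-jv}$. Integrating term by term,

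$$\int_0^\infty e^{-xs}\mathcal B(s+\zeta)\,ds=\sum_{j\ge1}e^{-j\zeta}\Big[\frac1{(x+j)^2}+\frac\zeta{x+j}\Big],$$

$$\int_0^\infty e^{-xs}\mathcal B(s-\zeta)\,ds=e^{-\zeta x}\sum_{j\in\mathbb Z}\frac1{(x-j)^2}-\sum_{j\ge0}e^{-j\zeta}\Big[\frac1{(x-j)^2}-\frac\zeta{x-j}\Big].$$

Subtract the first line and $\zeta/x$ from the second, and use $\sum(x-j)^{-2}=\pi^2/\sin^2\pi x$. ∎

**Proof of Theorem 3.1**

*Step 1: reduction to an energy.* Summing a geometric series gives

$$\Sigma(a)=\sum_{j\in\mathbb Z}K_0(aj)=\frac{\sinh a+\sin a}{\cosh a-\cos a}.$$

The function maximized in (1.1) is $\Gamma(a)=a\Sigma'(a)/(2\Sigma(a))$. By Appendix B it has a critical point in $(4.090,4.091)$. Let $a$ be such a point, and put $\eta=\Gamma(a)$ and $\kappa=(1+2\eta)/(3-2\eta)$. Step 5 shows that this agrees with (1.1).

Fourier transformation gives $K*K=\frac34K-\frac14xK'$ and

$$\int u^2=\iint (K*K)(x-x')\,d\mu\, d\mu,\qquad \int \big(u^2+(u'')^2\big)=\iint K(x-x')\,d\mu\, d\mu .\tag{3.2}$$

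Also $(1+\kappa)K*K-K=\frac{1+\kappa}2(\eta K-\frac12xK')$. Let $\mathcal L=\eta-\frac a2\,\partial/\partial a$, with $\eta$ held fixed in the differentiation, and let

$$H(x)=\mathcal L\,K_0(ax)=\eta K_0(ax)+a|x|e^{-a|x|}\sin a|x| .$$

After a change of scale, (3.1) says that $\iint H(x-x')\,d\mu\, d\mu\ge0$ for all finite positive $\mu$. This will follow if $\mathcal PH$ is positive definite and $H\ge\mathcal PH$.

*Step 2: two generating functions.* With $\zeta=(1+i)a$ we have $K_0(ax)=\operatorname{Re}[(1+i)H_\zeta(x)]$. For $|\operatorname{Re}s|<a$ and $y=\cosh s$,

$$\sum_j H_\zeta(j)e^{js}=\frac{\sinh\zeta}{\cosh\zeta-y},\qquad \sum_jH_\zeta'(j)e^{js}=\frac{-\zeta\sinh s}{\cosh\zeta-y}.$$

Define

$$D(y)=y^2-2y\cosh a\cos a+\sinh^2a+\cos^2a,\qquad Q=\tfrac12\,\partial D/\partial a,\qquad \nu=-2a\sinh a\sin a .$$

For real $y$ we have $D(y)=|\cosh\zeta-y|^2>0$, and

$$\operatorname{Re}\frac{(1+i)\sinh\zeta}{\cosh\zeta-y}=\frac QD,\qquad \operatorname{Re}\frac{-(1+i)\zeta}{\cosh\zeta-y}=\frac\nu D .$$

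Applying $\mathcal L$ gives

$$\sum_jH(j)e^{js}=\frac{(\mathcal LQ)D+aQ^2}{D^2},\qquad \sum_jH'(j)e^{js}=\sinh s\,\frac{(\mathcal L\nu)D+a\nu Q}{D^2}.\tag{3.3}$$

The function $\xi\mapsto\sum_jH(\xi j)=\Sigma(\xi a)(\eta-\Gamma(\xi a))$ and its derivative vanish at $\xi=1$. Hence $\sum H(j)=\sum jH'(j)=0$, and both polynomial numerators in (3.3) vanish at $y=1$. Write them as $(1-y)U_0(y)$ and $(1-y)U_1(y)$, with

$$U_0(y)=\alpha_0-\alpha_1y-\alpha_2y^2,\qquad U_1(y)=\beta_0+\beta_1y .$$

Appendix B shows that

$$85000<\alpha_0<87000,\quad 150<\alpha_1<200,\quad 98<\alpha_2<99,\quad 33000<\beta_0<34000,\quad 774<\beta_1<776.\tag{3.4}$$

We use only that the five coefficients are positive, that $U_0>U_1>0$ on $[-1,1]$, and that $\beta_0\alpha_2>\beta_1\alpha_1$.

*Step 3: $\mathcal PH$ is positive definite.* The functions $\sin^2\pi x/(\pi x)^2$ and $\sin^2\pi x/(\pi^2x)$ are the integrals of $e^{2\pi ix\xi}$ over $[-1,1]$ against $1-|\xi|$ and $\operatorname{sgn}\xi/(2\pi i)$. Using (3.3) with $s=-2\pi i\xi$ and $y=\cos2\pi\xi$,

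$$\mathcal PH(x)=\int_{-1}^1e^{2\pi ix\xi}\,\frac{1-y}{D(y)^2}\left[(1-|\xi|)U_0(y)-\frac{\sin2\pi|\xi|}{2\pi}U_1(y)\right]d\xi .$$

The bracket is nonnegative, because $|\sin2\pi\xi|\le2\pi(1-|\xi|)$ and $U_0>U_1>0$.

*Step 4: $H\ge\mathcal PH$.* Multiply the identity of Lemma 3.1 by $1+i$, take real parts and apply $\mathcal L$. This is allowed because $a<2\pi$. For $x>0$ we obtain

$$H(x)-\mathcal PH(x)=\frac{\sin^2\pi x}{\pi^2}\int_0^\infty e^{-xs}w(s)\,ds,\qquad w(s)=\frac{y-1}{D(y)^2}\big[sU_0(y)+U_1(y)\sinh s\big],\tag{3.5}$$

where $y=\cosh s$. The function $w$ is integrable, since it is $O(se^{-s})$ at infinity. Its bracket, divided by $sy(\alpha_1+\alpha_2y)$, is

$$\frac{\alpha_0}{y(\alpha_1+\alpha_2y)}+\frac{\tanh s}{s}\cdot\frac{\beta_0+\beta_1y}{\alpha_1+\alpha_2y}-1 .$$

This decreases strictly from a positive value to $-1$. So there is an $s_0$ such that $w>0$ on $(0,s_0)$ and $w<0$ on $(s_0,\infty)$. It follows that

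$$\int_0^\infty e^{-xs}w(s)\,ds\ge e^{-xs_0}\int_0^\infty w(s)\,ds .$$

By Step 3, $\mathcal PH(x)\le\mathcal PH(0)=\eta$. On the other hand, $H(x)=\eta+(1-\eta)a^2x^2+O(|x|^3)$. Dividing (3.5) by $x^2$ and letting $x\downarrow0$ gives $\int w\ge(1-\eta)a^2>0$. Thus $H\ge\mathcal PH$ for $x>0$, and by symmetry everywhere. This proves (3.1).

*Step 5: sharpness.* Take a row of unit masses with spacing $\sqrt2a'$ and let their number tend to infinity. By (3.2), the ratio of $\int u^2$ to $\int (u^2+(u'')^2)$ tends to $\frac34-\frac12\Gamma(a')$. Hence

$$\frac{\int(u'')^2}{\int u^2}\to\frac{1+2\Gamma(a')}{3-2\Gamma(a')}.\tag{3.6}$$

By (3.1), $\Gamma(a')\le\eta$ for every $a'>0$. At $a'=a$ the limit is $\kappa$. ∎

The limit in (3.6) is also the ratio of the mean squares of $u''$ and $u$ over a period when the row is infinite.

## SECTION 4

Theorem 3.1 concerns the whole line and a measure of one sign. A local version takes care of the inflection points and the boundary together. For an interval $I$, let $I_T$ be the set of its points at distance more than $T$ from both ends.

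**Lemma 4.1**

Let $I$ be a bounded open interval and $T\ge1$. If $u\in L^2(I)$ and $u+u''''\ge0$ as a distribution on $I$, then

$$\|u''\|_{L^2(I_T)}\le(\sqrt\kappa+C/T)\,\|u\|_{L^2(I)},$$

where $C$ is an absolute constant.

**Proof**

Assume $\|u\|_{L^2(I)}=1$ and let $\mu=u+u''''$. Choose a smooth $\chi$ with compact support in $I$, with $0\le\chi\le1$ and $\chi=1$ on $I_T$, whose first four derivatives are bounded by $C/T$. Then

$$\chi u+(\chi u)''''=\chi\mu+4(\chi'u)'''-6(\chi''u)''+4(\chi'''u)'-\chi''''u .$$

Convolving with $K$ gives $\chi u=v+r$, where $v=K*(\chi\mu)$ and $r$ comes from the other four terms.

Convolution with $K^{(j)}$ is a contraction on $L^2$ for $j\le4$, and $K^{(5)}*\phi=\phi'-K'*\phi$. Hence $r$ and $r''-4(\chi'u)'$ both have $L^2$ norm at most $C/T$. On $I_T$ we have $\chi'=0$ and $u''=v''+r''$. By Theorem 3.1,

$$\|u''\|_{L^2(I_T)}\le\sqrt\kappa\,\|v\|_2+C/T\le\sqrt\kappa\,(1+C/T)+C/T .\qquad∎$$

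The next result is deterministic and needs no bound on the size of $f$. As in Nychka's treatment of natural splines, the bias is evaluated on an interior interval.

**Theorem 4.1**

For every $\varepsilon>0$ there is a $W<\infty$ with the following property. If $nh\ge W$ and $f$ is convex or concave on an interval $I\subset[0,1]$, then

$$\frac1n\sum_{t_k\in I_{Wh}}b_k^2\le(\kappa+\varepsilon)\,\lambda\int_I(g_\lambda'')^2 .\tag{4.1}$$

**Proof**

We may take $f$ convex on $I$. Put $\ell=nh$, $x_k=k/\ell$, $F(x)=f(hx)$ and $G(x)=g_\lambda(hx)$. The Euler equation of the spline is

$$G''''=\ell^{-1}\sum_k(F-G)(x_k)\,\delta_{x_k}.\tag{4.2}$$

Choose $T\ge 1$ so that $(\sqrt\kappa+C/T)^2<\kappa+\varepsilon/2$. Then choose $W_0>2T$ so that $(\kappa+\varepsilon/2)W_0/(W_0-2T)\le\kappa+\varepsilon$. We claim that if $\ell$ is large enough, then on every open window $O$ of length $W_0$ where $F$ is convex and (4.2) holds,

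$$\ell^{-1}\sum_{x_k\in O_T}(F-G)^2(x_k)\le(\kappa+\varepsilon/2)\int_O(G'')^2 .\tag{4.3}$$

Suppose that there are counterexamples with $\ell\to\infty$, and translate them to a common window. The integral in (4.3) is not zero, since otherwise the sum would vanish by (4.2). Rescale so that it equals 1, and subtract from $F$ and $G$ the tangent line of $G$ at the midpoint. Along a subsequence, $G\to G_0$ uniformly and $G''\to u=G_0''$ weakly, with $\|u\|_{L^2(O)}\le1$. For a test function $\phi$,

$$\ell^{-1}\sum F(x_k)\phi(x_k)\to\int G_0\,(\phi+\phi'''').\tag{4.4}$$

Take $\phi\ge0$ supported near either end of $O$. Jensen's inequality and (4.4) bound $F$ above at a point near that end. Hence $F$ is bounded above on each compact subinterval. Taking $\phi\ge0$ supported near the midpoint bounds $F$ below at some point there. By convexity, $F$ is then bounded on compact subintervals, and a further subsequence converges locally uniformly to a convex $F_0$.

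By (4.4), $F_0=G_0+G_0''''$. Thus $u''=F_0-G_0$ and $u+u''''=F_0''\ge0$. The left side of (4.3) tends to $\int_{O_T}(u'')^2$, which is less than $\kappa+\varepsilon/2$ by Lemma 4.1. This contradiction proves the claim.

Integrate (4.3) over all positions of the window in $I/h$. A knot farther than $W_0$ from the ends lies in $O_T$ for a set of positions of length $W_0-2T$. Any point lies in $O$ for a set of positions of length at most $W_0$. Returning to the original scale gives (4.1) for all sufficiently large $W\ge W_0$. ∎

## SECTION 5

We now let the data choose $\lambda$. The assumptions are as follows.

F1: The errors have a fixed distribution with mean zero, variance $\sigma^2>0$ and $Ee_k^4<\infty$.

F2: $f\in\mathcal F(q,M)$. The bound $M$ is fixed, but $f$ and $q$ may depend on $n$.

F3: $\Lambda_n=\{\lambda:\ \Delta_nq\le\operatorname{tr}A(\lambda)\le n/\Delta_n\}$, where $\Delta_n\to\infty$ at any rate.

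Because $f$ may depend on $n$, all conclusions are uniform over the class. Fix a partition of $[0,1]$ into convex and concave pieces of $f$, and let $\mathcal D$ be the union of the intervals $I_{Wh}$ over these pieces. Define

$$z^*=\frac{2z}{\sqrt3},\qquad \rho(x)=\Phi(x-z^*)+\Phi(-x-z^*),\qquad L=\sup_{x>0}\frac{\rho(x)-\rho(0)}{x^2}.$$

The factor $2/\sqrt3$ arises because $\operatorname{tr}A/\operatorname{tr}A^2\to4/3$. Thus $\rho(x)$ is the limiting chance of a miss at a point whose bias is $x$ standard deviations.

**Theorem 5.1**

Assume F1–F3 and let $\varepsilon>0$. There is a $W$ depending only on $\varepsilon$ such that, with probability tending to one, every stationary point of $\mathcal M$ in $\Lambda_n$ satisfies

a) $\displaystyle\frac1n\sum_{t_k\in\mathcal D}b_k^2\le(\kappa+\varepsilon)\tau^2$,

b) $\Pi_n(\lambda)\ge1-\rho(0)-\kappa L-\varepsilon$.

The fraction of knots outside $\mathcal D$ tends to zero uniformly on $\Lambda_n$.

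**Corollary 5.1**

Under F1, for fixed $q$, $M$ and $\delta>0$,

$$\liminf_{n\to\infty}\ \inf_{f\in\mathcal F_\delta(q,M)}E\,\Pi_n(\hat\lambda)\ge1-\rho(0)-\kappa L .$$

For 95% intervals the right side exceeds .935.

Part a) gives one-sided, uniform versions of both of Nychka's facts. In particular, squared bias plus variance on $\mathcal D$ is asymptotically at most $\frac34(1+\kappa)<1.081$ times the average posterior variance $\sigma^2d/n$. Part b) concerns the realized fraction of points covered, and not only its expectation.

**Proof of Theorem 5.1**

Lemma A.3 shows that, uniformly over the stationary points in $\Lambda_n$,

$$\lambda J(g_\lambda)=\tau^2(1+o_p(1)),\tag{5.1}$$

$$\Pi_n(\lambda)=1-\frac1n\sum_{k=1}^n\rho(b_k/\tau)+o_p(1).\tag{5.2}$$

By Lemma A.1 b), $nh\to\infty$ and $qh\to0$ uniformly on $\Lambda_n$. The number of knots outside $\mathcal D$ is at most $2q(Wnh+1)=o(n)$.

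Apply Theorem 4.1 with $\varepsilon/2$ and sum over the pieces. With (5.1) this gives a). For b), insert into (5.2) the bounds $\rho(x)\le\rho(0)+Lx^2$ on $\mathcal D$ and $\rho\le1$ elsewhere. Then apply a) with a smaller $\varepsilon$. ∎

**Proof of Corollary 5.1**

Let $\lambda_1=1/\log n$ and $\Lambda_n^*=[n^{-3},\lambda_1]$. By Lemma A.1 b), $\Lambda_n^*\subset\Lambda_n$ for large $n$ if $\Delta_n=(\log n)^{1/5}$. It suffices to show that $\hat\lambda$ is an interior point of $\Lambda_n^*$ with probability tending to one.

At $\lambda=n^{-3}$, Lemma A.1 gives $f'Bf\le Cn^{1/4}=o(d)$. By (A.1), the expression (2.2) equals $-\frac34\sigma^2d\,(1+o_p(1))$ there. So this endpoint is not a minimizer.

For $\lambda\ge\lambda_1$, multiply (2.2) by $\lambda$. The first term, $\lambda Y'BY$, is nondecreasing in $\lambda$. The second is $O_p(1)$ uniformly, because $\lambda(d-2)\le1/3$ by Lemma A.1 d).

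Expand $f$ in the eigenvectors of $\Omega$, with eigenvalues $\gamma_j$. The class has bounded total variation, so the $\|\cdot\|_n$ distance from $f$ to the straight lines is at least $\delta-o(1)$. By Lemma A.1 e), the components with $\lambda_1\gamma_j>1$ have squared length at most $2f'(I-A(\lambda_1))f=o(n)$. The components with $3\le\gamma_j\le1/\lambda_1$ therefore have squared length at least $n\delta^2/2$, and

$$\lambda_1f'B(\lambda_1)f\ge\tfrac38\,n\delta^2\lambda_1^2\to\infty .$$

By (A.1), $\lambda_1Y'B(\lambda_1)Y\to\infty$ in probability. Thus $\mathcal M$ is strictly increasing on $[\lambda_1,\infty)$ with probability tending to one. The numerical bound is verified in Appendix B. ∎

For smooth functions the intervals keep their usual width. If $J(f)$ is also bounded, then $J(g_\lambda)\le J(f)$, (5.1) and $\tau^2\asymp1/(nh)$ give $\tau=O_p(n^{-2/5})$ at $\hat\lambda$.

## SECTION 6

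Two questions remain: whether $\kappa$ is attained in the statistical problem, and whether GCV could replace GML. Both are settled by adding a row of small parabolic arches to a smooth function. Let $\varpi$ have period 1, with $\varpi(x)=x(1-x)/2$ on $[0,1]$. Then

$$p_N(t)=t^2/2+N^{-2}\varpi(Nt)$$

is the convex polygon that interpolates $t^2/2$ at the points $j/N$.

**Theorem 6.1**

Assume F1. There is a sequence $N\asymp n^{1/5}$ such that, for $f=p_N$ taken as one convex piece, $\lambda=\hat\lambda$ and any fixed $W$,

$$\frac1{n\tau^2}\sum_{t_k\in\mathcal D}b_k^2\overset P\to\kappa .$$

For 95% intervals, $\limsup E\,\Pi_n(\hat\lambda)<.946$ along this sequence.

The distance from $p_N$ to the straight lines tends to $720^{-1/2}>.03$, so this theorem completes (1.2).

**Proof**

Let $\theta=Nh$, $a_j=(1+(2\pi j\theta)^4)^{-1}$, and

$$u_\theta(x)=\theta^{-1}\sum_{j\in\mathbb Z}K(x-j/\theta)=\sum_{j\in\mathbb Z}a_je^{2\pi ij\theta x}.$$

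The mean square of $u_\theta$ is $\Psi(\theta)=\sum a_j^2\ge1$. The mean square of $u_\theta''$ is $\sum a_j(1-a_j)$. By (3.6) the latter is at most $\kappa\Psi(\theta)$, with equality at $\theta_*=1/(\sqrt2a)$. Consequently

$$-\theta\Psi'(\theta)=8\sum a_j^2(1-a_j)\le8\kappa\Psi(\theta)<5\Psi(\theta),$$

and $\theta^5\Psi(\theta)$ is strictly increasing. Choose $N$ with

$$N^5\sim\frac{8\sqrt2}{3\sigma^2}\,n\,\theta_*^5\Psi(\theta_*).$$

We evaluate $\lambda J(g_\lambda)/\tau^2$ along deterministic sequences in $\Lambda_n^*$. Recall from Lemma A.1 that $\tau^2\sim3\sigma^2/(8\sqrt2\,nh)$.

First let $\theta$ tend to a finite positive limit. Apply Lemma A.4 to the convolution $G$ of $p_N$ with $h^{-1}K(\cdot/h)$, for which $G''(t)=u_\theta(t/h)$. It gives

$$J(g_\lambda)=\Psi(\theta)+o(1),\qquad \|b-h^2u_\theta''(\cdot/h)\|_n=o(h^2).\tag{6.1}$$

The ratio is therefore $\theta^5\Psi(\theta)/(\theta_*^5\Psi(\theta_*))+o(1)$.

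If $\theta\to\infty$, then $p_N-t^2/2=o(h^2)$ uniformly. Lemma A.4 gives $J(g_\lambda)\to1$, and the ratio tends to infinity.

If $\theta\to0$, smooth $p_N$ with a smooth even kernel supported on $[-h,h]$, and use the result as a competitor in the spline criterion. It differs from $p_N$ only within $h$ of a corner. There the difference, and $h^2$ times the second derivative of the competitor, are $O(h/N)$. Hence $\lambda J(g_\lambda)\le Ch^3/N$, and the ratio is $O(\theta^4)\to0$.

By (5.1) and the proof of Corollary 5.1, the ratio tends to 1 in probability at $\hat\lambda$. So $\theta\to\theta_*$ in probability, and $\tau^2=h^4\Psi(\theta_*)(1+o_p(1))$. By (6.1), the numbers $b_k/\tau$ are within $o_p(1)$ in mean square of $u_\theta''(t_k/h)/\sqrt{\Psi(\theta)}$. These approximations have mean square tending to $\kappa$. Since $2\pi\theta_*>1$, they are bounded by $1+2\sum_{j\ge2}j^{-2}<3$ with probability tending to one. This proves the first assertion.

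Appendix B shows that $\rho(x)\ge\rho(0)+.069x^2$ for $|x|\le3$. Since $\rho$ is Lipschitz, (5.2) bounds the limiting ACP by $1-\rho(0)-.069\kappa<.946$. ∎

If the arches are slightly narrower than in Theorem 6.1, the fit with the smallest mean squared error ignores them, although they dominate its error. GCV follows that fit.

**Theorem 6.2**

Assume F1 and that the errors have a density. Give the continuous convex functions on $[0,1]$ the uniform metric. There is a dense $G_\delta$ set of such functions for which

$$\liminf_{n\to\infty}E\,\Pi_n(\tilde\lambda)=0\qquad\text{for every value of } z \text{ in (2.1)}.$$

**Proof**

Take $\sigma=1$. Fix a polynomial $p$ with $p''\ge\epsilon>0$ on $[0,1]$, and set

$$N=\lfloor n^{.205}\rfloor,\qquad r(t)=\epsilon N^{-2}\big(\varpi(Nt)-\tfrac1{12}\big),\qquad \mathcal E=\int_0^1r^2\asymp n^{-.82}.$$

The function $f=p+r$ is convex. We first show that the ACP tends to zero along this sequence.

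*Smooth functions cannot follow the arches.* Suppose that $J(\phi)\to0$. Then $\phi$ is within $o(N^{-2})$, in $\|\cdot\|_n$, of its linear interpolant at the points $j/N$. Each cell between these points contains about $n/N\to\infty$ knots. On each cell, $r$ is a quadratic orthogonal to the straight lines. Hence

$$\|\phi-r\|_n^2\ge\mathcal E(1-o(1)).\tag{6.2}$$

A quadratic with a fixed nonzero leading coefficient is at most $\xi$ in absolute value only on one or two intervals, of total length $O(\sqrt\xi)$. Hence also

$$\tfrac1n\#\{k:|\phi-r|(t_k)\le\xi_nN^{-2}\}\to0\qquad\text{whenever }\xi_n\to0.\tag{6.3}$$

*GCV nearly minimizes the risk.* This is the argument of Li (1986), which we give for the present sequence. Let $R(\lambda)=\|b\|^2+\operatorname{tr}A^2$. Then $\|(I-A)Y\|^2=\|e\|^2-2d+R(1+Z)$, where

$$Z=\big[2b'(I-A)e-e'(2A-A^2)e+\operatorname{tr}(2A-A^2)\big]/R .$$

The numerator and its derivative have second moments at most $CR$, and $|\dot R|\le2R$. Lemma A.2 gives $\sup|Z|=o_p(1)$ on $\Lambda_n^*$. On that interval $d\le CR$ and $d/n\to0$. Since $\|e\|^2/n\to1$ in probability,

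$$nV(\lambda)=\|e\|^2+R(\lambda)(1+o_p(1))\qquad\text{uniformly on }\Lambda_n^*.$$

At $h=n^{-1/6}$, Lemma A.4 gives $\|(I-A)p\|_n^2=O(n^{-5/6})=o(\mathcal E)$, and $d=o(n\mathcal E)$. So $R\le n\mathcal E(1+o(1))$ there. For $\lambda\ge\lambda_1$ we have, with probability tending to one,

$$nV(\lambda)\ge\|(I-A(\lambda_1))Y\|^2\ge\|e\|^2+cn\lambda_1^2,$$

because $p$ is not linear and the nonzero eigenvalues of $\Omega$ are at least 3. Thus $\tilde\lambda\in\Lambda_n^*$ with probability tending to one, and

$$R(\tilde\lambda)\le n\mathcal E(1+o_p(1)).\tag{6.4}$$

*The intervals are too short.* By (6.4), the selected bandwidth is at least $h_2=cn^{-.18}$ with probability tending to one. Write $S_\lambda v$ for the spline fitted to $v$. Uniformly for $h_2^4\le\lambda\le\lambda_1$, Lemma A.4 gives

$$J(S_\lambda p-p)\to0,\qquad J(S_\lambda r)\le\|r\|_n^2/h_2^4\to0 .$$

Also $J(S_\lambda e)$ is nonincreasing in $\lambda$, and its expectation at $h_2$ is $O(1/(nh_2^5))\to0$. So $J(g_{\tilde\lambda}-p)$ and $J(f_{\tilde\lambda}-p)$ tend to zero in probability.

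Apply (6.2) to $g_{\tilde\lambda}-p$. With (6.4) this forces $\operatorname{tr}A^2(\tilde\lambda)=o_p(n\mathcal E)$. Since $\hat\sigma=O_p(1)$, the mean squared half width $z^2\hat\sigma^2d/n$ of the intervals is $o_p(N^{-4})$. Now (6.3), applied to $f_{\tilde\lambda}-p$, gives $\Pi_n(\tilde\lambda)\to0$ in probability.

*Passage to a fixed function.* For fixed $n$, the law of $Y$ is continuous in $f$ in total variation, and the intervals are closed. So the ACP is upper semicontinuous in $f$. Let $O_j$ be the set of continuous convex $f$ whose ACP with $z=j$ is less than $1/j$ for some $n\ge j$. This set is open. It is dense, because polynomials with $p''>0$ are dense among the continuous convex functions and $p+r\to p$. By Baire's theorem, $\bigcap_jO_j$ has the required properties. ∎

Corollary 5.1 applies to every nonlinear function in this set. For these functions, the same 95% intervals have limit inferior of the ACP above .935 under GML and equal to zero under GCV.

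We have not determined the exact worst-case ACP within the range (1.2). The coverage results are asymptotic and are proved for equal spacing only. They give no guarantee when the fit has few degrees of freedom, or at a particular point such as a peak.

## REFERENCES

Armstrong, T. B., Kolesár, M. and Plagborg-Møller, M. (2022). Robust empirical Bayes confidence intervals. Econometrica 90, 2567-2602.

Cai, T. T., Low, M. G. and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. J. Amer. Statist. Assoc. 109, 1054-1070.

Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. Ann. Statist. 41, 722-750.

Carneiro, E. and Vaaler, J. D. (2010). Some extremal functions in Fourier analysis, II. Trans. Amer. Math. Soc. 362, 5803-5843.

Cohn, H. and Kumar, A. (2007). Universally optimal distribution of points on spheres. J. Amer. Math. Soc. 20, 99-148.

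Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. Bernoulli 9, 423-449.

Edwin, R. (2024). Distribution of points on the real line under a class of repulsive potentials. arXiv:2405.11428.

Graham, S. W. and Vaaler, J. D. (1981). A class of extremal functions for the Fourier transform. Trans. Amer. Math. Soc. 265, 283-302.

Krivobokova, T., Kneib, T. and Claeskens, G. (2010). Simultaneous confidence bands for penalized spline estimators. J. Amer. Statist. Assoc. 105, 852-863.

Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. Ann. Statist. 14, 1101-1112.

Nychka, D. (1988). Bayesian confidence intervals for smoothing splines. J. Amer. Statist. Assoc. 83, 1134-1143. Cited in the version: A frequency interpretation of Bayesian "confidence" intervals for smoothing splines. Institute of Statistics Mimeo Series No. 1699, North Carolina State University.

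Riedel, K. S. (1995). Piecewise convex function estimation and model selection. In Approximation Theory VIII, World Scientific. arXiv:1803.03903.

Serra, P. and Krivobokova, T. (2017). Adaptive empirical Bayesian smoothing splines. Bayesian Anal. 12, 219-238.

Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. Ann. Statist. 12, 898-916.

Sniekers, S. and van der Vaart, A. (2015). Adaptive Bayesian credible sets in regression with a Gaussian process prior. Electron. J. Statist. 9, 2475-2527.

Szabó, B., van der Vaart, A. W. and van Zanten, J. H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. Ann. Statist. 43, 1391-1428.

Wahba, G. (1983). Bayesian "confidence intervals" for the cross-validated smoothing spline. J. R. Statist. Soc. B 45, 133-150.

Wahba, G. (1985). A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem. Ann. Statist. 13, 1378-1402.

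## APPENDIX A

Let $A^\circ=(I+\lambda\Omega^\circ)^{-1}$ be the hat matrix of the periodic cubic spline on the same knots. The matrix $\Omega^\circ$ is circulant, with eigenvalues

$$\gamma_j^\circ=\frac{48\,n^4\sin^4(\pi j/n)}{2+\cos(2\pi j/n)},\qquad -n/2<j\le n/2 .$$

**Lemma A.1**

a) $A-A^\circ$ is positive semidefinite, with rank and trace at most 4.

b) Along any sequence, $d\to\infty$ and $d/n\to0$ if and only if $h\to0$ and $nh\to\infty$. In that case $d\sim1/(2\sqrt2\,h)$ and $\operatorname{tr}A^2\sim\operatorname{tr}(A^\circ)^2\sim\frac34d$.

c) In the same case, the absolute row sums of $A^\circ$ are bounded.

d) The nonzero eigenvalues of $\Omega$ satisfy $\sum1/\gamma_j\le1/3$.

e) If $f\in\mathcal F(q,M)$ and $1/n\le h\le1$, then $f'(I-A)f\le CqM^2nh$.

**Proof**

a) The forms $y'\Omega y$ and $y'\Omega^\circ y$ are the minima of $nJ$ over all interpolants and over periodic interpolants of $y$. So $\Omega\le\Omega^\circ$. The forms agree when the natural interpolant and its derivative vanish at $t_1$ and $t_n$, which imposes four linear conditions. Thus $A-A^\circ=\lambda A(\Omega^\circ-\Omega)A^\circ$ has rank at most 4. Its eigenvalues lie in $[0,1]$.

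b) We have $\gamma_j^\circ\asymp j^4$, and $\gamma_j^\circ\sim(2\pi j)^4$ when $j/n\to0$. So $d$ is bounded if $h$ stays away from zero, and $d/n$ stays away from zero if $nh$ is bounded. If $h\to0$ and $nh\to\infty$, dominated convergence gives $h\operatorname{tr}A^\circ\to K(0)$ and $h\operatorname{tr}(A^\circ)^2\to(K*K)(0)=\frac34K(0)$. By a), replacing $A^\circ$ with $A$ changes these traces by at most 8.

c) Let $r_k$, $-n/2<k\le n/2$, be the entries of a row, indexed from the diagonal. Then $\sum r_k^2\le C/(nh)$. Consecutive eigenvalues of $A^\circ$ differ by at most $Ch$, and the absolute differences sum to at most 2. Parseval's identity and $|e^{2\pi ik/n}-1|\ge4|k|/n$ give $\sum k^2r_k^2\le Cnh$. Apply the Cauchy-Schwarz inequality with the weights $1+(k/nh)^2$.

d) Let $\phi_j$ be the natural interpolants of orthogonal eigenvectors, with $\|\phi_j\|_n=1$. The functions $\phi_j''/\sqrt{\gamma_j}$ are orthonormal in $L^2[0,1]$. Each $\phi_j$ is orthogonal to the straight lines at the knots, so Taylor's formula gives

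$$1\le \frac1n\sum_k\Big(\int_0^1(t_k-t)_+\,\phi_j''(t)\,dt\Big)^2 .$$

Divide by $\gamma_j$, sum over $j$ and use Bessel's inequality.

e) The quantity $n^{-1}f'(I-A)f$ is the minimum of $\|f-g\|_n^2+\lambda J(g)$. Extend $f$ by constants, and let $g$ be its convolution with a smooth probability density scaled to $[-h,h]$. Then $|f-g|(t)+h^2|g''(t)|$ is at most $C$ times the oscillation of $f$ on $[t-h,t+h]$. This oscillation is at most $2M$. Its integral and its average over the knots are at most $CqMh$, because $f$ has total variation at most $6qM$. ∎

**Lemma A.2**

Let $Z(\lambda)$ be an absolutely continuous random process on a compact interval of positive $\lambda$, both depending on $n$. Suppose that $\sup h\to0$, $EZ^2\le Ch$ and $E\dot Z^2\le C$. Then $\sup|Z|\to0$ in probability.

**Proof**

For any $\lambda_0$ in the interval, $\sup Z^2\le Z(\lambda_0)^2+2\int|Z\dot Z|\,d\log\lambda$. The expectation is at most $C\sup h+C\int h^{1/2}\,d\log\lambda\le C\sup h^{1/2}$. ∎

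**Lemma A.3**

Assume F1–F3 and let $m=f'Bf+\sigma^2\operatorname{tr}B$. Uniformly on $\Lambda_n$,

$$n^{-1}Y'(I-A)Y\overset P\to\sigma^2,\qquad Y'BY/m\overset P\to1 .\tag{A.1}$$

Moreover, (5.1) and (5.2) hold uniformly over the stationary points of $\mathcal M$ in $\Lambda_n$.

**Proof**

Take $\sigma=1$. The form $e'Ae$ is largest at the left end of $\Lambda_n$, where its expectation is $o(n)$. Lemma A.1 e) gives $f'(I-A)f=o(n)$. The first limit in (A.1) follows from the law of large numbers and the Cauchy-Schwarz inequality.

Next let $Z=Y'BY/m-1$. By F1,

$$\operatorname{Var}(Y'BY)\le C(\|Bf\|^2+\operatorname{tr}B^2)\le Cm,$$

and $m\ge c/h$. So $EZ^2\le Ch$. Since $-B\le\dot B\le B$, we have $|\dot Z|\le2(1+Z)$. Lemma A.2 gives the second limit.

At a stationary point, (2.2) and (A.1) now give $\hat\sigma\to1$ and $m/d\to1$. Since $m=f'Bf+d-\operatorname{tr}A^2$, this proves (5.1).

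For (5.2), first apply Lemma A.2 to $\|(A-A^\circ)e\|/\sqrt d$. Its second moment is at most $4/d$. Its derivative is bounded by $(\|\dot Ae\|+\|\dot A^\circ e\|+\|(A-A^\circ)e\|)/\sqrt d$, which has bounded second moment. Hence

$$\sup_{\Lambda_n}\|(A-A^\circ)e\|_n/\tau\overset P\to0 .\tag{A.2}$$

Let $w_k=((A^\circ e)_k-b_k)/\tau$, and let $\psi$ be a smooth function whose derivative has compact support. Put $X=n^{-1}\sum\psi(w_k)$. By Lemma A.1 c), changing one error by $v$ changes $X$ by at most $C|v|/(n\tau)$. The Efron-Stein inequality gives $\operatorname{Var}X\le C/(n\tau^2)\le Ch$. Also $\dot b=Bf$, $|\dot\tau|\le\tau$, and $w\psi'(w)$ is bounded. Therefore

$$|\dot X|\le C\Big(1+\frac{\|\dot A^\circ e\|+\sqrt m}{\sqrt d}\Big).$$

The factor $d/m$ is bounded and has bounded logarithmic derivative. So Lemma A.2 applies to $(d/m)(X-EX)$. At the stationary points $d/m\to1$, and thus $X-EX\to0$ uniformly over them.

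For fixed $\lambda$, the variables $(A^\circ e)_k/\tau$ have a common distribution with variance tending to 1. Their coefficients are at most $A^\circ_{kk}/\tau=O((nh)^{-1/2})$. By Lyapunov's theorem this distribution tends to the standard normal, uniformly on $\Lambda_n$. The translates of $\psi$ are uniformly bounded and uniformly Lipschitz. So $E\psi(w_k)$ differs from its value under the normal distribution by $o(1)$, uniformly in $b_k$.

Finally, the $k$th interval misses $f(t_k)$ exactly when

$$\big|w_k+((A-A^\circ)e)_k/\tau\big|>z\hat\sigma\sqrt{A_{kk}}/\tau .$$

Fix $\varepsilon>0$. By (A.2) and Lemma A.1 a), b), for all but $o_p(n)$ indices the added term on the left is at most $\varepsilon$ in size and the right side is within $\varepsilon$ of $z^*$. For these indices, bound the indicator of a miss above and below by smooth functions $\psi(w_k)$ that agree with $1\{|w_k|>z^*\}$ except within $3\varepsilon$ of $\pm z^*$. The normal density is bounded, so letting $\varepsilon\to0$ proves (5.2). ∎

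**Lemma A.4**

Let $\|\phi\|_\lambda^2=\|\phi\|_n^2+\lambda J(\phi)$. For every $f$, $\|g_\lambda\|_\lambda\le\|f\|_n$.

Now let $h\to0$ and $nh\to\infty$. Suppose either that $f=G$ is a fixed polynomial, or that $f=G+\lambda G''''$, where $G''''$ is Lipschitz and $|G^{(j)}|\le Ch^{2-j}$ for $2\le j\le5$. Then

$$\|g_\lambda-G\|_\lambda=O\big(h^{5/2}+h/n\big)=o(h^2).$$

**Proof**

For all $\phi\in W_2^2$, the spline satisfies $\langle g_\lambda,\phi\rangle_n+\lambda\int g_\lambda''\phi''=\langle f,\phi\rangle_n$. Taking $\phi=g_\lambda$ proves the first assertion.

We use the standard inequalities $h\|\phi'\|_2\le C(\|\phi\|_2+h^2\|\phi''\|_2)$ and $|n^{-1}\sum v(t_k)-\int v|\le n^{-1}\int|v'|$. Taking $v=\phi^2$ and using $nh\to\infty$ gives

$$\|\phi\|_2+h\|\phi'\|_2\le C\|\phi\|_\lambda,\qquad\text{and hence}\qquad \|\phi\|_\infty+h\|\phi'\|_\infty\le Ch^{-1/2}\|\phi\|_\lambda .$$

If $f=G+\lambda G''''$, take $\phi=g_\lambda-G$ and integrate by parts:

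$$\|\phi\|_\lambda^2=\lambda\Big(\langle G'''',\phi\rangle_n-\int_0^1G''''\phi\Big)-\lambda\big[G''\phi'-G'''\phi\big]_0^1 .$$

The first term is $O(h/n)\|\phi\|_\lambda$ and the second is $O(h^{5/2})\|\phi\|_\lambda$. If $G$ is a fixed polynomial, replacing the data $G+\lambda G''''$ with $G$ changes the spline by $O(h^4)$ in $\|\cdot\|_\lambda$. ∎

## APPENDIX B

This appendix records the numerical values used in the proofs. They can be checked with a calculator and a normal table.

*The critical point.* We have

$$\frac{\Gamma'(a)}{\Gamma(a)}=\frac1a+\coth a+\cot a-\frac{\sinh a+\sin a}{\cosh a-\cos a}-\frac{\cosh a+\cos a}{\sinh a+\sin a}.$$

This is $.00046$ at $a=4.090$ and $-.0012$ at $a=4.091$, so there is a critical point between them. Also $\Gamma(4.09)=.112143$, and $.1121<\Gamma<.1122$ on this interval. Hence $.4410<\kappa<.4412$.

*The coefficients.* Write

$$D=y^2+D_1y+D_0,\qquad Q=Q_0-Q_1y,\qquad \mathcal LQ=P_1y-P_0 .$$

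Explicitly,

$$Q=\sinh a\cosh a-\sin a\cos a+(\cosh a\sin a-\sinh a\cos a)\,y,$$

$$\mathcal LQ=\eta Q-a\,(\sinh^2a+\sin^2a+y\sinh a\sin a),$$

$$\mathcal L\nu=(1-2\eta)\,a\sinh a\sin a+a^2(\cosh a\sin a+\sinh a\cos a).$$

For $4.090\le a\le4.091$ and $.1121\le\eta\le.1122$ the following bounds hold.

| | $D_1$ | $D_0$ | $Q_1$ | $Q_0$ | $P_1$ | $P_0$ | $-\mathcal L\nu$ | $a\nu$ |
|---|---|---|---|---|---|---|---|---|
| lower | 34.8 | 892 | 6.86 | 891.7 | 98.4 | 3549 | 774 | 811 |
| upper | 34.9 | 894 | 6.92 | 893.6 | 98.7 | 3559 | 776 | 814 |

Dividing the numerators in (3.3) by $1-y$ gives

$$\alpha_2=P_1,\qquad \alpha_1=P_1(1+D_1)-P_0+aQ_1^2,\qquad \alpha_0=P_0D_1-P_1D_0+2aQ_0Q_1-\alpha_1,$$

$$\beta_1=-\mathcal L\nu,\qquad \beta_0=\beta_1(1+D_1)+a\nu Q_1 .$$

Substituting the bounds in the table proves (3.4).

*The 95% level.* Here $z^*=2.26317$ and $.02362<\rho(0)<.02363$. With $\varphi$ the normal density,

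$$\rho'(x)/x=2\varphi(z^*)\,e^{-x^2/2}\,\sinh(z^*x)/x .$$

By the product formula for $\sinh$, this is log concave as a function of $x^2$. It starts at $.1395$ and tends to zero. So for $l>0$, the set of $x>0$ on which $F_l(x)=\rho(x)-\rho(0)-lx^2$ has positive derivative is an interval.

For $l=.0935$ we have $\rho'(2.10)=.39364>.39270$ and $\rho'(2.11)=.39426<.39457$. The interval therefore ends in $(2.10,2.11)$. There $F_l'<.007$, while $F_l(2.10)=-.00076$. Thus $F_l\le0$ everywhere, $L\le.0935$, and

$$1-\rho(0)-\kappa L>1-.02363-(.4412)(.0935)>.935 .$$

For $l=.069$ the interval starts at zero, and $F_l(3)>0$ because $\rho(3)=.769$. Thus $F_l\ge0$ on $[0,3]$. The resulting bound in Theorem 6.1 is

$$1-\rho(0)-.069\kappa<1-.02362-(.069)(.4410)<.946 .$$
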